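# The Delay Margin of Gradient Tracking over Digraphs Is Hard to Approximate within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient tracking over a directed network tolerates heterogeneous link delays when its step-size is small, but the known guarantees are only sufficient conditions. Doostmohammadian, Kasagatta Ramesh and Aghasi asked for the largest delay that the algorithm tolerates, and for a tighter relation between the delayed and delay-free consensus rates. We prove that, unless P = NP, neither the tolerable delay nor the delayed rate can be found efficiently, even roughly. On networks of $n$ agents it is NP-hard to approximate the largest tolerable delay within a factor $n^{1/12}$, the largest safe step-size within $n^{1/3}$, and the worst-case spectral gap of delayed consensus within $n^{2/9}$. This holds for 11-regular digraphs with uniform link weights, and the divergent instances use identical scalar quadratic costs. On undirected networks of the same kind, and in the same parameter range, all three quantities have closed forms up to constant factors.

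**Highlights**

- The delay margin of gradient tracking is NP-hard to approximate within a polynomial factor.
- Every polynomial-size stability certificate is polynomially conservative on some digraphs, unless NP = coNP.

## 1. Introduction

Agents that minimize a common cost over a network receive their neighbors' data late, and different links are late by different amounts. A designer typically knows the network and a bound on the delays, but not the delay of each link. The quantity of interest is then the *delay margin*: the largest bound under which every assignment of delays leaves the algorithm convergent. One may hope that a finer analysis will turn the existing estimates of this margin into a sharp test. This paper shows that computational complexity stands in the way.

### 1.1. Problem and Contributions

A group of $n$ agents solves
$$\min_{z\in\mathbb R^m} F(z)=\sum_{i=1}^n f_i(z),$$
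where each $f_i$ is $s$-strongly convex with $l$-Lipschitz gradient. The constants $0<s<l$ are fixed throughout, and $z^*$ is the minimizer.

Over digraphs, linear convergence is achieved by ADD-OPT [2] and Push-DIGing [3]. Exact worst-case rates of gradient tracking without delays are studied in [4]. Work on delays includes ratio consensus [5], asynchronous gradient tracking [6], and the delayed versions of ADD-OPT in [1, 7], which give sufficient step-size conditions in terms of the delay bound. The conclusion of [1] poses the two questions recalled in the abstract.

On the complexity side, robust stability of general linear systems with several uncertain delays is NP-hard [8], and so is deciding consensus under switching among given stochastic matrices [9]. Those results concern exact decisions, and their reductions are free to design the system matrices. They leave open whether the margin of a standard algorithm with standard weights can be estimated.

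Our main contribution is that it cannot, even within a polynomial factor (Theorem 1). The hard instance is encoded in the topology alone. No fine tuning is involved, since the gap holds for every sufficiently small step-size. The mechanism is a resonance: some digraphs admit delays under which a slow wave circulates almost without damping, and gradient tracking amplifies this wave. Deciding whether such delays exist encodes satisfiability.

Three ideas come from elsewhere. The encoding by low-degree power sums in Lemma 1 is adapted from the hardness proof for the closest vector problem in [10], which we cite from memory. Winding numbers appear in periodic scheduling [11] and in hardness proofs for graph coloring [12]. The small-gain treatment of gradient tracking follows [3]. The proofs below do not rely on any result from these papers.

### 1.2. Applications

**Step-Size Tuning:** Unless P = NP, any polynomial-time rule that selects a guaranteed step-size range from the network and the delay bound loses a factor $n^{1/3}$ on some networks.

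**Stability Certificates:** Lyapunov functions and matrix inequalities may be easy to check even when they are hard to find. Corollary 2 limits these as well.

**Distributed Averaging:** The result on the spectral gap involves no cost functions and applies directly to the ratio consensus of [5].

### 1.3. Paper Organization

Section 2 sets up the model. Section 3 proves the main result, apart from a convergence lemma that is proved in Section 4. Section 5 gives examples, and Section 6 concludes.

### 1.4. Notations

| Symbol | Description |
|---|---|
| $C$, $\overline C$ | weight matrix and its augmented form |
| $\tau_{ij}$, $\overline\tau$ | delay on the link $j\to i$, and the delay bound |
| $d_{ij}$, $\bar d$ | $\tau_{ij}+1$, and $\frac1n\sum_{i,j}C_{ij}d_{ij}$ |
| $\alpha$, $\kappa$ | step-size, and $l/s$ |
| $\mathbf 1$, $J$ | all-ones vector, and $\frac1n\mathbf 1\mathbf 1^\top$ |
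| $\hat x(\xi)$ | power series $\sum_{k\ge0}x_k\xi^k$ |
| $\lVert\cdot\rVert$, $\mathrm i$ | 2-norm, and the imaginary unit |

The constants in $O$, $\Omega$ and $\Theta$ depend at most on $s$ and $l$. Matrices act on stacked vectors through the Kronecker product with $I_m$.

## 2. Preliminaries

### 2.1. Algebraic Graph Theory

A hardness result is stronger when its class of networks is smaller, so we use the following class.

**Assumption 1.** The network is a simple, strongly connected digraph in which every agent has 11 incoming and 11 outgoing links. The weights are $C_{ii}=1/2$, $C_{ij}=1/22$ for each link $j\to i$, and zero otherwise.

The matrix $C$ is doubly stochastic. Hence a matrix whose entries are bounded in modulus by $bC_{ij}$ has norm at most $b$.

Two properties of a network will be used. The first provides a slow circulating wave, and the second excludes one.

**Definition 1.** A *$K$-clock* of weight $w>0$ consists of a map $\phi$ from the agents to $\mathbb Z_K$ and a set of *marked* links, such that:

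- $\phi$ increases by 1 along marked links and is constant along the others;
- at every agent, the incoming marked links have total weight $w$, and so do the outgoing ones.

Necessarily $1/22\le w\le1/2$ and $K\le n$. Marking all links gives a 1-clock.

**Definition 2.** A *phase field* assigns to each link $e=(j\to i)$ a real number $\theta_e\equiv\varphi_i-\varphi_j \pmod{2\pi}$, for some reals $\varphi_1,\dots,\varphi_n$. For $2\le p\le n$, the network is *$p$-rigid* if no phase field and no $\delta>0$ satisfy
$$-\delta\le\theta_e\le 1/p\ \text{ for all } e,\qquad \theta_{e^*}>n\delta\ \text{ for some } e^*. \tag{1}$$

If every link lies on a directed cycle of length at most $p$, then the network is $p$-rigid. Indeed, under (1) the sum of $\theta$ on such a cycle through $e^*$ lies in $(0,1]$, yet it must be a multiple of $2\pi$. In particular, every network is $n$-rigid.

### 2.2. Augmented Formulation

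**Assumption 2.** The delays are time-invariant integers $0\le\tau_{ij}\le\overline\tau$, with $\tau_{ii}=0$.

The algorithm, called DTAC-ADDOPT in [1], is
$$
\begin{aligned}
x_{k+1,i}&=\textstyle\sum_jC_{ij}x_{k-\tau_{ij},j}-\alpha g_{k,i},\\
y_{k+1,i}&=\textstyle\sum_jC_{ij}y_{k-\tau_{ij},j},\qquad z_{k,i}=x_{k,i}/y_{k,i},\\
g_{k+1,i}&=\textstyle\sum_jC_{ij}g_{k-\tau_{ij},j}+\nabla f_i(z_{k+1,i})-\nabla f_i(z_{k,i}).
\end{aligned}
$$
It starts from an arbitrary $x_0$, with $y_{0,i}=1$ and $g_{0,i}=\nabla f_i(z_{0,i})$. The variables $x,y,g$ vanish at negative times. The self-weights keep $y_{k,i}$ positive.

Define $M(\xi)=I-[C_{ij}\xi^{d_{ij}}]_{i,j}$, and let $\nabla_k$ stack the gradients $\nabla f_i(z_{k,i})$. As identities of formal power series, the algorithm reads
$$M\hat y=\mathbf 1,\qquad M\hat x=x_0-\alpha\xi\hat g,\qquad M\hat g=(1-\xi)\hat\nabla. \tag{2}$$

For $|\xi|=1$ and $v\in\mathbb C^n$, double stochasticity gives
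$$2\operatorname{Re}v^*M(\xi)v=\sum_{i,j}C_{ij}\,|v_i-\xi^{d_{ij}}v_j|^2. \tag{3}$$
Keeping only the terms with $i=j$, we obtain
$$\|M(\xi)^{-1}\|\le4|1-\xi|^{-2}\qquad(|\xi|=1,\ \xi\ne1). \tag{4}$$
The matrix $M$ is also invertible for $|\xi|<1$, where $\|I-M\|\le|\xi|$.

Let $C_r$ collect the weights with delay $r$. The augmented matrix $\overline C$ of [5] has first block column $(C_0;\dots;C_{\overline\tau})$, identity blocks on the block superdiagonal, and zeros elsewhere. Block elimination gives $\det(I-\xi\overline C)=\det M(\xi)$. Thus the nonzero eigenvalues of $\overline C$ are the reciprocals of the zeros of $\det M$.

## 3. The Main Result

Call $(\alpha,\overline\tau)$ *safe* if $z_{k,i}\to z^*$ for all agents, all delays bounded by $\overline\tau$, all admissible costs in every dimension, and all $x_0$. We study three quantities.

- $\tau_{\max}(\alpha)$ is the supremum of those $\overline\tau$ for which $(\alpha,\overline\tau)$ is safe, or 0 if there are none.
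- $\alpha_{\max}(\overline\tau)$ is the supremum of those $\alpha$ for which $(\alpha',\overline\tau)$ is safe whenever $0<\alpha'\le\alpha$.
- $\sigma(\overline\tau)$ is the largest modulus of an eigenvalue of $\overline C$ other than 1, over all delays bounded by $\overline\tau$.

To approximate a quantity $v$ within a factor $\gamma$ means to return a number in $[v/\gamma,v]$.

**Theorem 1.** *Under Assumptions 1 and 2, it is NP-hard to approximate*

1. *$\tau_{\max}(\alpha)$ within a factor $n^{1/12}$;*
2. *$\alpha_{\max}(\overline\tau)$ within a factor $n^{1/3}$;*
3. *$1-\sigma(\overline\tau)$ within a factor $n^{2/9}$.*

*This holds even when $1/\alpha$ and $\overline\tau$ are integers bounded by a polynomial in $n$.*

The first two lemmas turn a Boolean formula into a network. Let $\Phi$ be a 3-CNF formula with at most $\nu$ variables and at most $\nu$ clauses, each clause having three distinct variables.

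**Lemma 1.** *Given $\Phi$ and $K\ge3$, one can construct, in time polynomial in $\nu$ and $K$, a system of $O(\nu^5K^5)$ equations of the form $u+u'=u''$ with a distinguished unknown $t$, such that:*

1. *if $\Phi$ is satisfiable, there is a solution in $\{0,1\}$ with $t=1$;*
2. *if there is a solution in nonnegative integers with $1\le t\le K$, then $\Phi$ is satisfiable.*

*Proof.* Choose a prime $q\in(K\nu,2K\nu]$, and identify the variables of $\Phi$ with elements $1,\dots,\nu$ of $\mathbb F_q$. Introduce unknowns $t$ and $S(a,b)$ for $a,b\in\mathbb F_q$. For each clause $c$ and each of its seven satisfying assignments $\pi$, introduce unknowns $t_{c\pi}$ and $S_{c\pi}(a,b)$. Impose the following conditions.

- **(E1)** For all $a$, $\sum_bS(a,b)=t$ and $\sum_bS_{c\pi}(a,b)=t_{c\pi}$.
- **(E2)** For all $c,a,b$, $\sum_\pi S_{c\pi}(a,b)=S(a,b)$.
- **(E3)** For each variable $i$ of $c$, $S_{c\pi}(i,\pi_i)=t_{c\pi}$.
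- **(E4)** For $1\le j\le K$, the map $a\mapsto\sum_bS_{c\pi}(a,b)\,b^j$ on $\mathbb F_q$ is a polynomial of degree at most $j\nu$.

For each $c,\pi,j$, condition (E4) amounts to at most $q$ congruences $\sum_{a,b}\lambda(a,b)S_{c\pi}(a,b)\equiv0\pmod q$. Replace each congruence by new unknowns $U(a,b,r)$, indexed by $\mathbb F_q^3$, and the integer equations
$$\sum_rU(a,b,r)=S_{c\pi}(a,b),\qquad \sum_bU(a+1,b,r)=\sum_bU(a,b,r-\lambda(a,b)). \tag{5}$$
These imply the congruence, as one sees by multiplying the second equation by $r$ and summing over $a$ and $r$.

Enforce (E3) by identifying unknowns. Give a name to the common value of the two sides of the second equation in (5), and split every sum into partial sums. This yields $O(\nu Kq\cdot q^3)=O(\nu^5K^5)$ equations of the required form.

For the first claim, let $\psi$ be a polynomial of degree less than $\nu$ that interpolates a satisfying assignment. Put $S(a,b)=1$ if $b=\psi(a)$, and $0$ otherwise. Put $S_{c\pi}=S$ if $\pi$ agrees with the assignment, and $S_{c\pi}=0$ otherwise. Then (E1)–(E4) hold with $t=1$.

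When $S_{c\pi}=0$, take $U=0$. Otherwise, for $a=0,\dots,q-1$, take $U(a,b,r)=1$ when $b=\psi(a)$ and $r=\sum_{a'<a}\lambda(a',\psi(a'))$, and zero elsewhere. This solves (5), where the case $a=q-1$ is the congruence itself. All sums and partial sums equal 0 or 1.

For the second claim, (E1) and (E2) give $\sum_\pi t_{c\pi}=t\le K<q$. Regard $S_{c\pi}(a,\cdot)$ as a multiset of size $t_{c\pi}$. By (E4) and Newton's identities, its $j$th elementary symmetric function is a polynomial in $a$ of degree at most $j\nu$. So there is $P_{c\pi}\in\mathbb F_q[X,Y]$, monic in $Y$ and of degree at most $\nu t_{c\pi}$ in $X$, with
$$P_{c\pi}(a,Y)=\prod_b(Y-b)^{S_{c\pi}(a,b)}\qquad\text{for all }a\in\mathbb F_q.$$

The product $\prod_\pi P_{c\pi}$ has degree less than $q$ in $X$. By (E2), its value at each $X=a$ does not depend on $c$. It is therefore the same polynomial $P$ for every clause.

Since $t\ge1$, the polynomial $P$ has an irreducible factor $Q$ that is monic and of positive degree in $Y$. For each clause $c$, this factor divides some $P_{c\pi}$. By (E1) and (E3), for each variable $i$ of $c$, the polynomial $Q(i,Y)$ is then a positive power of $Y-\pi_i$. Hence the selected assignments agree on shared variables, and together they satisfy $\Phi$. ∎

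**Lemma 2.** *Given $\Phi$ and $K\ge3$, one can construct, in time polynomial in $\nu$ and $K$, a network satisfying Assumption 1 with $n=O(\nu^5K^8)$. It has a $K$-clock if $\Phi$ is satisfiable, and it is 2-rigid otherwise.*

*Proof.* For each equation $u+u'=u''$ of Lemma 1, take two copies of the torus $\mathbb Z_K^3$, with links $v\to v+e_r$ for $r=1,2,3$. Each torus contains four *lines*, indexed by $j\in\mathbb Z_K$:
$$(j,0,0),\qquad(0,j,0),\qquad(j,j,0),\qquad(j,j,j).$$
Label them $u$, $u'$, $u''$ and $t$, respectively.

For each unknown, list the lines carrying its label, alternating between first and second copies. For any two consecutive lines in the list and every $j$, join their $j$th points by links in both directions. The resulting *layer* is strongly connected, because every torus has a line labelled $t$. Each vertex has some number $g\le8$ of two-way neighbors.

Take ten such layers, and join the ten copies of each vertex by an undirected $(8-g)$-regular graph. The network is now 11-regular. It is strongly connected, because vertices on no line have $g=0$ and an 8-regular graph on ten vertices is connected.

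Suppose that $\Phi$ is satisfiable, and take the solution in $\{0,1\}$. On each torus put
$$\phi(v)=uv_1+u'v_2+(1-u'')v_3.$$
Exactly one of the three coefficients equals 1, and the others vanish. Mark the links in that direction. At the $j$th point of a line, $\phi$ equals $j$ times the value of the label, so two-way links preserve $\phi$. This is a $K$-clock of weight $1/22$.

Conversely, suppose that a phase field satisfies (1) with $p=2$. Then $n\delta<1/2$ and $|\theta_e|\le1/2$. Along a closed walk, count $-\theta_e$ for a link traversed backwards. The total is a multiple of $2\pi$, so it vanishes if the walk has at most 12 links. In particular, $e^*$ lies on no directed 2-cycle, so it is a torus link. We work in its layer.

The total around each square of a torus is zero. Hence all directed $K$-cycles in direction $e_r$ of that torus have the same total $2\pi N_r$, with $N_r$ an integer. This total is at least $-K\delta>-1$, so $N_r\ge0$.

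Traverse a line once, using at most three torus links between consecutive points, and call the total divided by $2\pi$ its *winding*. The squares allow the steps to be reordered, so the four lines have windings
$$N_1,\qquad N_2,\qquad N_1+N_2,\qquad N_1+N_2+N_3.$$
Two joined lines have equal windings, because the strip between them is made of closed walks with at most 8 links. The windings therefore solve the system of Lemma 1 in nonnegative integers.

Finally, $t\le3K/(4\pi)\le K$. The directed $K$-cycle through $e^*$ has total greater than $n\delta-K\delta\ge0$, so $t\ge1$. By Lemma 1, $\Phi$ is satisfiable. ∎

The next lemma shows that a clock makes the algorithm diverge from its prescribed initialization.

**Lemma 3.** *Suppose that the network has a $K$-clock of weight $w$. Delay the marked links by $\tau\ge10^5$ and the others by 0, so that $\bar d=1+w\tau$. Put $\omega=2\pi w/(K\bar d)$. Then $1-\sigma(\tau)\le26\,\omega^2/\bar d$. Moreover, if*
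$$2\cdot10^4\,\omega^3\le\alpha l\bar d\le10^{-4}\,\omega, \tag{6}$$
*then for some $h\in[s,l]$ and the scalar costs $f_i(z)=hz^2/2$, the iterates are unbounded for almost every $x_0$.*

*Proof.* Note that $\omega\le2\pi\cdot10^{-5}$. Let $\beta=e^{2\pi\mathrm i/K}$ and $\chi_j=\beta^{\phi(j)}$. By Definition 1,
$$\chi^\top M(\xi)=\mu(\xi)\chi^\top,\qquad\mu(\xi)=1-(1-w)\xi-w\beta\xi^{\tau+1}.$$
Likewise $M\mathbf 1=\mu_0\mathbf 1$, where $\mu_0$ is $\mu$ with $\beta$ replaced by 1. So all agents have the same weight $y_k$, and $\hat y=1/\mu_0$. We have $\mu_0(1)=0$ and $\mu_0'(1)=-\bar d$, and the other zeros of $\mu_0$ lie outside the closed unit disc. Partial fractions give
$$\bar d\,y_k=1+\sum_jp_j(k)\rho_j^k,\qquad 0<|\rho_j|<1,$$
with finitely many polynomials $p_j$.

Put $Z_k=\chi^\top z_k$ and $a=\alpha h\bar d$. Since $\chi^\top x_k=y_kZ_k$ and $\nabla_k=hz_k$, equation (2) becomes
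$$\Delta\,\hat Z=\bar d\,\mu Z_0-\mu^2H\hat Z,\qquad\Delta(\xi,a)=\mu(\xi)^2+a\xi(1-\xi), \tag{7}$$
where $(H\hat Z)(\xi)=\sum_j[p_j(\xi\partial_\xi)\hat Z](\rho_j\xi)$.

*Locating the roots.* Write $\xi=e^{-u}$ with $u=\mathrm i\omega+\omega^2v/\bar d$, and let $b=u\tau-2\pi\mathrm i/K$. Then
$$\mu/\xi=(e^u-1)+w(1-e^{-b}),\qquad u+wb=\omega^2v.$$
If $\omega|v|\le0.015$, then $|u|\le1.015\,\omega$ and $w|b|\le1.03\,\omega$. Using $w\ge1/22$ and $|e^x-1-x|\le|x|^2$ for $|x|\le1$, we get
$$\Big|\frac{\mu}{\xi\omega^2}-v\Big|\le25,\qquad e^u-1=\mathrm i\omega(1+\eta(v))\ \text{ with }|\eta(v)|\le0.02. \tag{8}$$
By Rouché's theorem, $\mu$ has a zero with $|v|\le26$. Then $e^u\ne1$ is an eigenvalue of $\overline C$ of modulus at least $1-26\omega^2/\bar d$. This proves the first claim.

Now let $h\in[\max(s,l/2),l]$ and write $a=A^2\omega^3$ with $A>0$. By (6), $A\ge100$ and $A\omega\le0.01$. Since $\Delta=\xi^2[(\mu/\xi)^2+a(e^u-1)]$, every zero of
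$$\frac{\mu}{\xi\omega^2}-Ae^{-\mathrm i\pi/4}\sqrt{1+\eta(v)}$$
is a zero of $\Delta$. On the disc $|v-Ae^{-\mathrm i\pi/4}|\le A/2$, estimate (8) applies. There the displayed function differs from $v-Ae^{-\mathrm i\pi/4}$ by at most $25+0.02A<A/2$, so it has a zero in the disc. On this disc $\operatorname{Re}v>0$. Hence $\Delta(\cdot,a)$ has a zero with $|\xi|<1$.

*The unstable root is excited.* Assume $Z_0\ne0$, which holds for almost every $x_0$. By linearity we may take $Z_0=1$. Treat $a$ as a complex variable.

Comparing coefficients in (7) shows that $Z_k$ is a polynomial in $a$ of degree $k$, with leading coefficient $(-1)^k/\prod_{j=1}^k(\bar dy_j)$. It also shows that $Z_k$ grows at most exponentially in $k$, uniformly for bounded $a$. Thus $\hat Z(\xi,a)$ is holomorphic near $\{\xi=0\}$. It is not entire, because the leading coefficients do not tend to zero.

If $K=1$, cancel the common factor $1-\xi$ in (7). For every $K$, the zero set of $\Delta$ is then the graph of $a=r(\xi)$, where $r=-\mu^2/(\xi(1-\xi))$. For $\lambda\ne0$, the curves $\Gamma_\lambda=\{a=r(\lambda\xi)\}$ are irreducible. They are distinct, since $r(\lambda\xi)\sim-1/(\lambda\xi)$ as $\xi\to0$.

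Iterating (7) extends $\hat Z$ to a meromorphic function on $\mathbb C^2$. Its polar set lies in the locally finite union of those $\Gamma_\lambda$ for which $\lambda$ is a product of the $\rho_j$, possibly the empty product. A polar set has pure dimension one, so it is a union of some of these curves. It is nonempty because $\hat Z$ is not entire.

Take a polar curve $\Gamma_\lambda$ with $|\lambda|$ maximal. All polar curves of $H\hat Z$ have parameters of smaller modulus, so (7) forces $\lambda=1$.

The points of indeterminacy of a meromorphic function on $\mathbb C^2$ are isolated. Hence, for all but countably many $a$, the function $\hat Z(\cdot,a)$ has a pole at every zero of $\Delta(\cdot,a)$. Choose $h$ in the interval above so that $a$ avoids the exceptions. Then $\sum_kZ_k\xi^k$ has radius of convergence less than 1, and $z_k$ is unbounded. ∎

Rigidity gives the opposite conclusion. The reduction depends on the constants below being independent of $n$.

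**Lemma 4.** *There is $c_0>0$, depending only on $s$ and $l$, with the following property. If the network is $p$-rigid and $\overline\tau\ge n^5$, then $(\alpha,\overline\tau)$ is safe, with linear convergence, whenever $0<\alpha\le c_0\,p^{-3}\,\overline\tau^{-4}$. Moreover, $1-\sigma(\overline\tau)=\Omega(p^{-2}\,\overline\tau^{-3})$.*

*Proof.* See Section 4. ∎

**Corollary 1.** *There is $\alpha_0>0$, depending only on $s$ and $l$, with the following property. Suppose that the network is $p$-rigid and has a $K$-clock. Then, for all $\overline\tau\ge n^5$ and $0<\alpha\le\alpha_0n^{-23}$,*
$$
\begin{aligned}
\Omega(p^{-3/4})&\le\alpha^{1/4}\,\tau_{\max}(\alpha)\le O(K^{-3/4}),\\
\Omega(p^{-3})&\le\overline\tau^{4}\,\alpha_{\max}(\overline\tau)\le O(K^{-3}),\\
\Omega(p^{-2})&\le\overline\tau^{3}\,(1-\sigma(\overline\tau))\le O(K^{-2}).
\end{aligned}
$$

*Proof.* The lower bounds follow from Lemma 4. For the first of them, use the delay bound $\lfloor(c_0/(p^3\alpha))^{1/4}\rfloor$, which is at least $n^5$ if $\alpha_0\le c_0$.

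In Lemma 3 we have $\bar d=\Theta(\tau)$ and $\omega=\Theta(1/(K\tau))$, and the range (6) is nonempty. As $n\ge12$ gives $n^5>10^5$, the choice $\tau=\overline\tau$ proves the last two upper bounds.

For the first upper bound, take the least $\tau$ that satisfies the left inequality of (6). Since $\bar d/\omega^3=K^3\bar d^4/(2\pi w)^3$ and $K\le n$, a small enough $\alpha_0$ ensures $\tau>10^5$ and $\tau=\Theta(K^{-3/4}\alpha^{-1/4})$. By minimality, $\alpha l\bar d\le2.1\cdot10^4\omega^3\le10^{-4}\omega$. So (6) holds, and $\tau_{\max}(\alpha)<\tau$. ∎

*Proof of Theorem 1.* Apply Lemma 2 with $K=\nu^6$. Then $n=O(\nu^{53})$, so $K/n^{1/9}\to\infty$ as $\nu\to\infty$. Take $\overline\tau=n^5$ and $\alpha=n^{-24}$. Corollary 1 applies once $\nu$ is large.

If $\Phi$ is unsatisfiable, the network is 2-rigid, and the three normalized quantities in Corollary 1 are $\Omega(1)$. If $\Phi$ is satisfiable, they are
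$$O(K^{-3/4})=o(n^{-1/12}),\qquad O(K^{-3})=o(n^{-1/3}),\qquad O(K^{-2})=o(n^{-2/9}),$$
respectively. Each of the stated approximations therefore decides 3-SAT. ∎

**Corollary 2.** *Consider any system of certificates of polynomial size, checkable in polynomial time, that certifies only safe pairs $(\alpha,\overline\tau)$. Unless NP = coNP, there are networks and step-sizes for which it certifies no delay bound as large as $\tau_{\max}(\alpha)/n^{1/12}$.*

*Proof.* Otherwise the reduction above would give every unsatisfiable formula a polynomial-size certificate of unsatisfiability. ∎

**Remark 1.** In [1], a norm of $\overline C-\lim_k\overline C^k$ is estimated by $\sigma_1^{1/(1+\overline\tau)}$, where $\sigma_1<1$ is its delay-free value. This would give a spectral gap of order at least $1/\overline\tau$. Corollary 1 with $K=1$ shows that the worst-case gap is $O(\overline\tau^{-3})$, so that estimate cannot hold for large delays.

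## 4. Convergence and Proof of Lemma 4

Fix delays bounded by $\overline\tau$, and let $d$ be the largest $d_{ij}$ over the links. Then $1\le\bar d\le d\le2\overline\tau$ and $d\le22n\bar d$. Define
$$R(\xi)=M(\xi)^{-1}-\frac{J}{\bar d\,(1-\xi)}.$$
We bound $R$ near $\xi=1$, then on the rest of the unit circle, and finally close the feedback loop.

**Step-I:**

Let $\epsilon=c_1n^{-3}$ for a small absolute constant $c_1$, and consider the disc $|1-\xi|\le\epsilon/d$. Write
$$M=I-C+(1-\xi)N,\qquad N_{ij}=C_{ij}\sum_{r=0}^{d_{ij}-1}\xi^r.$$
On the disc, $|\xi^r-1|\le2\epsilon$ for $r\le d$. Therefore $\|N\|\le2d$ and $|\frac1n\mathbf 1^\top N\mathbf 1-\bar d|\le2\epsilon\bar d$.

A unit vector $v\perp\mathbf 1$ has two entries that differ by at least $n^{-1/2}$. Apply (3) at $\xi=1$, together with the Cauchy–Schwarz inequality along a path between these two agents. This gives $\operatorname{Re}v^*(I-C)v\ge1/(44n^2)$.

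Use block notation for the splitting $\operatorname{span}(\mathbf 1)\oplus\mathbf 1^\perp$, in which $I-C$ has only a $(2,2)$ block. For small $c_1$ we have $\|M_{22}^{-1}\|\le88n^2$, while $\|M_{12}\|$ and $\|M_{21}\|$ are at most $2\epsilon$. The Schur complement is
$$\Sigma=(1-\xi)\big[N_{11}-(1-\xi)N_{12}M_{22}^{-1}N_{21}\big].$$
The bracket differs from $\bar d$ by $O(\epsilon n^2d)=O(c_1\bar d)$, which is at most $\bar d/2$ for small $c_1$. So, for $\xi\ne1$ in the disc,
$$M^{-1}=\begin{pmatrix}0&0\\0&M_{22}^{-1}\end{pmatrix}+\frac1\Sigma\begin{pmatrix}1\\-M_{22}^{-1}M_{21}\end{pmatrix}\begin{pmatrix}1&-M_{12}M_{22}^{-1}\end{pmatrix}.$$

This formula shows that $(1-\xi)M^{-1}\to J/\bar d$ as $\xi\to1$. Hence $R$ is analytic on the disc. On its boundary, $\|R\|=O(n^2+d/(\epsilon\bar d))=O(n^4)$. By the maximum principle the same bound holds inside.

**Step-II:**

Let $\xi=e^{\mathrm i\omega}$. By conjugation it suffices to treat $0\le\omega\le\pi$. Step-I covers $\omega\le\epsilon/(2d)$, and (4) gives $\|M^{-1}\|=O(p^2\overline\tau^2)$ for $\omega\ge1/(4p\overline\tau)$. Rigidity is needed for the remaining range,
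$$\epsilon/(2d)\le\omega\le1/(4p\overline\tau).$$

Put $\delta=\epsilon/(8n)$ and $\gamma=\delta/(\pi\sqrt n)$. Suppose that a unit vector $v$ has $\|Mv\|\le\gamma^2/44$. By (3), $|v_i-\xi^{d_{ij}}v_j|\le\gamma$ on every link. Some entry of $v$ has modulus at least $n^{-1/2}$, so all entries have modulus at least $n^{-1/2}-n\gamma\ge n^{-1/2}/2$.

On each link $e=(j\to i)$, the ratio $v_i/(\xi^{d_{ij}}v_j)$ is thus within $2\delta/\pi$ of 1. Its principal argument $\delta_e$ satisfies $|\delta_e|\le\delta$. The numbers
$$\theta_e=\omega d_{ij}+\delta_e$$
form a phase field, with $\varphi_i=\arg v_i$. They satisfy $-\delta\le\theta_e\le1/(2p)+\delta\le1/p$. On a link with $d_{ij}=d$, we have $\theta_e\ge\epsilon/2-\delta>n\delta$. This contradicts $p$-rigidity. Therefore $\|M^{-1}\|\le44/\gamma^2=O(n^9)$ in this range.

Since $\overline\tau\ge n^5$, we have proved
$$\|M(e^{\mathrm i\omega})^{-1}\|=O(p^2\overline\tau^2)\qquad\text{for }\epsilon/(2d)\le|\omega|\le\pi. \tag{9}$$
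For these $\omega$, the term $J/(\bar d(1-\xi))$ has norm $O(n^4)$. Together with Step-I and (4), this gives, on the unit circle,
$$\|R\|=O(p^2\overline\tau^2),\qquad\|R\|\le6|1-\xi|^{-2}. \tag{10}$$

To bound the spectral gap, let $\xi=\varrho e^{\mathrm i\omega}\ne1$ with $1\le\varrho\le1+c_2p^{-2}\overline\tau^{-3}$, for a small absolute constant $c_2$. If $|\omega|\le\epsilon/(2d)$, then $\xi$ lies in the disc of Step-I, so $M(\xi)$ is invertible. Otherwise,
$$\|M(\xi)-M(e^{\mathrm i\omega})\|\le\varrho^d-1=O(c_2p^{-2}\overline\tau^{-2}),$$
and $M(\xi)$ is invertible by (9). Hence $1-\sigma(\overline\tau)=\Omega(p^{-2}\overline\tau^{-3})$. It also follows that $R$ is analytic on a disc of radius greater than 1.

**Step-III:**

Squaring the decomposition of $M^{-1}$ gives
$$(1-\xi)M^{-2}=\frac{J}{\bar d^2(1-\xi)}+E,\qquad E=\frac{JR+RJ}{\bar d}+(1-\xi)R^2.$$
By (10), $|1-\xi|\,\|R\|^2\le\sqrt6\,\|R\|^{3/2}$ on the unit circle. So $\|E\|\le G$ there, for some $G\ge1$ with $G=O(p^3\overline\tau^3)$. Choose $c_0$ so that the step-size condition of the lemma implies
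$$\alpha\le1/(12\kappa l\bar dG). \tag{11}$$

Let $\nabla^*$ stack the vectors $\nabla f_i(z^*)$, and put $v_k=\nabla_k-\nabla^*$. Since $J\nabla^*=0$, equation (2) gives
$$\hat x=M^{-1}b-\alpha\xi\Big(\frac{J}{\bar d^2(1-\xi)}+E\Big)\hat v,\qquad b(\xi)=x_0-\alpha\xi R(\xi)\nabla^*.$$
The function $\bar dM^{-1}b-Jb(1)/(1-\xi)$ is analytic on a disc of radius greater than 1, so its coefficients $r_k$ decay geometrically. Writing $E=\sum_kE_k\xi^k$, we obtain
$$\bar d\,x_k=\mathbf 1\otimes u_k-\alpha\bar d\sum_{j<k}E_{k-1-j}v_j+r_k, \tag{12}$$
where $\mathbf 1\otimes u_0=Jb(1)$ and
$$u_{k+1}=u_k-\frac{\eta}{n}\sum_i\nabla f_i(z_{k,i}),\qquad\eta=\alpha/\bar d\le1/l.$$

Put $e_k=z_k-\mathbf 1\otimes u_k$ and $\tilde z_k=z_k-\mathbf 1\otimes z^*$. A gradient step of size $\eta$ on $F/n$ contracts by the factor $1-\eta s$. Hence
$$\|u_{k+1}-z^*\|\le(1-\eta s)\|u_k-z^*\|+\eta l\,\|e_k\|/\sqrt n. \tag{13}$$

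For a sequence $a$, define $|a|_T=(\sum_{k=0}^T\lambda^{2k}\|a_k\|^2)^{1/2}$, where $\lambda>1$ is sufficiently close to 1. Below, $B$ denotes finite constants that do not depend on $T$. Since $\lambda\eta l/(1-\lambda(1-\eta s))\to\kappa$ as $\lambda\to1$, inequality (13) gives $\sqrt n\,|u-z^*|_T\le2\kappa|e|_T+B$. Therefore
$$|\tilde z|_T\le3\kappa|e|_T+B. \tag{14}$$

By (2) and the analyticity of $R$, the numbers $1-\bar dy_{k,i}$ decay geometrically. The blocks of $z_k-\bar dx_k$ are $(1-\bar dy_{k,i})(z^*+\tilde z_{k,i})$. Absorbing finitely many terms into $B$, we get $|z-\bar dx|_T\le|\tilde z|_T/(12\kappa)+B$.

By Parseval's identity, the convolution with $E$ in (12) has gain at most $\lambda\max_{|\xi|=\lambda}\|E\|\le2G$. Also $|v|_T\le l|\tilde z|_T$. With (11), equation (12) now gives
$$|e|_T\le\Big(2\alpha\bar dGl+\frac1{12\kappa}\Big)|\tilde z|_T+B\le\frac{1}{4\kappa}|\tilde z|_T+B.$$
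Substituting into (14) yields $|\tilde z|_T\le\frac34|\tilde z|_T+B$ for every $T$. Hence $\|\tilde z_k\|\le B\lambda^{-k}$, which proves Lemma 4. ∎

## 5. Examples

The following examples are consequences of Corollary 1, under Assumption 1 and in the parameter range of that corollary.

### 5.1. Undirected Networks

Every link lies on a directed 2-cycle, so the network is 2-rigid. Therefore
$$\tau_{\max}=\Theta(\alpha^{-1/4}),\qquad\alpha_{\max}=\Theta(\overline\tau^{-4}),\qquad1-\sigma=\Theta(\overline\tau^{-3}),$$
with constants independent of the network. The gap in Theorem 1 is thus created by one-way links.

### 5.2. A Directed Ring of Clusters

Arrange $K\ge3$ complete graphs of 11 agents in a ring, and link each agent to its counterpart in the next cluster. The cluster index is a $K$-clock, and every link lies on a directed cycle of length at most $K$. Since $n=11K$,
$$\tau_{\max}=\Theta(n^{-3/4}\alpha^{-1/4}).$$
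Every network is $n$-rigid and has a 1-clock, so these two examples are the extreme cases. In this parameter range, $\tau_{\max}$ can therefore be approximated within $O(n^{3/4})$ without inspecting the links, while a factor $n^{1/12}$ is NP-hard.

## 6. Conclusions and Future Works

On directed networks, the delay margin of gradient tracking, its largest safe step-size and the worst-case spectral gap of delayed consensus are all NP-hard to approximate within polynomial factors. Unless P = NP, no refinement of the existing analyses can give an efficient test that is close to sharp on all digraphs.

The result is a worst-case statement about fixed delays that are polynomially large in $n$. It does not settle the complexity for a constant delay bound or for time-varying delays. The best achievable approximation exponent for $\tau_{\max}$, which lies between $1/12$ and $3/4$ in the range studied here, also remains open.
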